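# Limits of Communication at the Sensing-Optimal Point of a Gaussian ISAC Channel with Correlated Sensing and Channel States

Claude

*Autonomous unpublished manuscript*

**Abstract—** In integrated sensing and communication (ISAC), the quantity to be estimated is often only correlated with the path that produces the echo. We ask how large a rate is compatible with minimum sensing distortion when the correlation coefficient is prescribed and the dependence is otherwise arbitrary. We answer this for the real two-path Gaussian fading channel with average power $P$ and quadratic distortion, where a jointly Gaussian sensing state allows at most one bit. With perfect channel state information at the receiver (CSIR), we find the supremum over sensing states to within a constant. For every fixed coefficient in $(0,1)$ it is $\frac13\log P+O(1)$, while capacity is $\frac12\log P+O(1)$. With no CSIR, or with a Gaussian CSIR error of fixed positive variance, its gap to capacity tends to exactly one bit. Finally, without CSIR a suitable weakly correlated sensing state removes the capacity-distortion tradeoff altogether, which is impossible with perfect CSIR.

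**Index Terms—** Integrated sensing and communication, correlated sensing and channel states, imperfect CSIR, deterministic-random tradeoff.

## I. Introduction

A connected vehicle that uses its data signal as a radar is rarely interested in a fading coefficient for its own sake. It wants some property of a nearby object, and that property may depend on the reflection in a complicated way. When sensing has priority, the relevant figure is the data rate that remains after the waveform has been optimized for sensing.

The capacity-distortion function $C(D)$ was introduced for estimation at the receiver in [2], which also treats noncoherent fading at high power. It was developed for echo-based sensing in [3], [4]. Liu, Li, Liu, Lu and Han [1] extended it to a sensing state that differs from the channel state, and to imperfect CSIR. In their Gaussian example the sensing state is a path gain plus independent noise. The minimum distortion $D_{\min}$ then requires constant amplitude, so $C(D_{\min})$ is at most one bit, and is zero without CSIR.

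The loss of rate at this endpoint is known as the deterministic-random tradeoff, and was quantified for the Cramér–Rao bound in [5]. The work closest to ours is that of Xiong, Liu and Lops [6]. They show that, for a general sensing metric, optimal inputs are supported where the metric touches a supporting line, and they work out a detection problem with two contact points. They do not bound the number of contact points. More recent studies address the discreteness of Pareto-optimal inputs [7] and regimes in which the tradeoff of noncoherent block-fading channels vanishes asymptotically [8].

To our knowledge, these studies leave open whether the one-bit limit in [1] comes from the correlation of the two states or from the linearity of their relation. In this paper we keep the channel of [1] and maximize $C(D_{\min})$ over all sensing states with a given correlation coefficient. The problem becomes one of counting real zeros of a power series with restricted coefficients, in the spirit of [9]. We show that order $P^{1/3}$ amplitudes of size $O(\sqrt P)$ can be sensing-optimal simultaneously, and no more. At high power, no optimal amplitude can be of smaller order than $P^{1/4}$. The first fact gives the pre-log $1/3$, and the second gives the one-bit gap.

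## II. System Model

As in [1, Sec. V-B], the received signal and the echo are
$$Y=SX+N,\qquad S=S_1+S_2,\qquad Z=\alpha S_1X+N_{\rm fb}.$$
Here $S_1,S_2,N,N_{\rm fb}$ are independent standard Gaussian variables, $\alpha>0$ is fixed, and $\mathbb E X^2\le P$. Logarithms are natural.

The CSIR $S_R$ satisfies $S=S_R+\tilde S$, where the two summands are independent centered Gaussians and $\tilde S$ has variance $\epsilon\in[0,2]$. Thus $\epsilon=0$ is perfect CSIR, $\epsilon=2$ is no CSIR, and knowing one path gives $\epsilon=1$.

A *sensing state* is any real random variable $S_T$ of finite variance for which $\mathbb E[S_T|S_1]$ is not constant. The state vector, the noises and the input are independent. Let $\varrho$ be the correlation coefficient of $S_T$ and $S_1$, and for $\varrho\ne0$ put
$$\kappa=(1-\varrho^2)/\varrho^2 .$$
The choice in [1] is $S_T=\alpha S_1+V$ with $V$ an independent standard Gaussian, for which $\kappa=\alpha^{-2}$.

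Let $c(x)$ be the minimum mean-square error in estimating $S_T$ from $Z$ when $X=x$. As in the Gaussian example of [1], we work with the single-letter function
$$C(D)=\sup\{I(X;Y|S_R):\ \mathbb EX^2\le P,\ \mathbb Ec(X)\le D\}.$$
Write $C_{\max}=C(\infty)$. An input is *sensing-optimal* if it attains $D_{\min}=\inf_{\mathbb EX^2\le P}\mathbb Ec(X)$. *We wish to determine*
$$C^\star(\varrho,P)=\sup\{C(D_{\min}):\ S_T\text{ has correlation coefficient }\varrho\}.$$

## III. Largest Rate at Minimum Distortion

We first state the results and three lemmas, and then give the converse and achievability arguments.

**Theorem 1.** With perfect CSIR, for all $P\ge1$ and $0<\varrho\le1$,
$$C^\star(\varrho,P)=\min\left\{\tfrac12\log P,\ \tfrac13\log(1+\kappa P)\right\}+O(1),$$
where the $O(1)$ term is bounded by a constant depending only on $\alpha$.

**Theorem 2.** Fix $0<\varrho<1$, and let $\epsilon=\epsilon_0P^{-\beta}$ with $\epsilon_0\in(0,2]$ and $\beta\ge0$. If $\beta<2/3$, then
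$$\lim_{P\to\infty}\big[C_{\max}-C^\star(\varrho,P)\big]=\Delta_\beta:=\log\frac{4-4\beta}{2-3\beta}.$$
If $\beta\ge2/3$, then $C^\star(\varrho,P)/\log P\to1/3$.

The maximizing state in these theorems may depend on $P$. The next theorem concerns a state that does not.

**Theorem 3.**

1. Every fixed sensing state, even one with $\varrho=0$, satisfies $C(D_{\min})\le\frac13\log P+O(1)$ as $P\to\infty$, for any CSIR. With $\epsilon$ as in Theorem 2 and $\beta<2/3$, it also satisfies $\liminf_{P\to\infty}[C_{\max}-C(D_{\min})]\ge\Delta_\beta$.
2. Let $0<\varrho<1$. Some fixed state with coefficient $\varrho$ has $\limsup_{P\to\infty} C(D_{\min})/\log P=1/3$ under perfect CSIR. For each $\epsilon_0$ and each $\beta<2/3$, some fixed state with coefficient $\varrho$ has lower limit exactly $\Delta_\beta$ in part 1.
3. For every fixed state there are arbitrarily large $P$ at which only constant-amplitude inputs are sensing-optimal.

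**Theorem 4.** Fix $P>0$. Without CSIR there is $\varrho_0>0$ such that, for each $\varrho\in(0,\varrho_0]$, some sensing state with coefficient $\varrho$ has $C(D_{\min})=C_{\max}$. With perfect CSIR, every sensing state has $C(D_{\min})<C_{\max}$.

**Remark 1.**

1. Since $\Delta_0=\log2$, the least asymptotic price of optimal sensing is one bit for every fixed $\epsilon>0$, whatever $\alpha$ and $\varrho\in(0,1)$ are.
2. By part 3 of Theorem 3, the upper and lower limits in part 2 cannot be replaced by limits.
3. A strict rate loss at minimum distortion is asserted in [6] for a receiver that knows the channel. Theorem 4 confirms this for our model and shows that it can fail without CSIR.

Define the *level* $r$ of an input $x$, and the associated quantity $w$, by
$$r=\frac{\alpha^2x^2}{1+\alpha^2x^2},\qquad w=\frac1{1-r}=1+\alpha^2x^2 .$$
We write $w_j=1/(1-r_j)$ throughout. Let $\varphi_k$ be the orthonormal Hermite polynomials, and set
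$$a_k=\big(\mathbb E[S_T\varphi_k(S_1)]\big)^2,\qquad A(r)=\sum_{k\ge1}a_kr^k .$$
Then $a_1=\varrho^2\operatorname{Var}S_T$, so for $\varrho\neq0$ Bessel's inequality gives
$$\sum_{k\ge2}a_k\le\kappa a_1. \tag{1}$$
Conversely, any nonnegative sequence satisfying (1) with $a_1>0$ comes from a sensing state with coefficient $\varrho>0$. It suffices to take $S_T=\sum_k\sqrt{a_k}\,\varphi_k(S_1)+V$, with $V$ independent of variance $\kappa a_1-\sum_{k\ge2}a_k$.

A *gap function* of $A$ is a function
$$g(r)=b+\frac{\lambda r}{1-r}-A(r)=b+\sum_{k\ge1}(\lambda-a_k)r^k,\qquad\lambda>0,$$
that is nonnegative on $[0,1)$. The first lemma specializes the supporting-line principle of [6].

**Lemma 1.** We have $c(x)=\operatorname{Var}S_T-A(r)$. An input of power exactly $P$ whose levels are zeros of a gap function is sensing-optimal. Conversely, sensing-optimal inputs exist and have power exactly $P$. Their levels all lie among the finitely many zeros of one gap function, which satisfies $\lambda\alpha^2P\le A(1)$.

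**Lemma 2.** If $0<r_1<\dots<r_m<1$ are zeros of a gap function, then
$$\lambda\ge\frac{a_1}{6}\min\Big\{1,\frac{j}{w_j}\Big\}^2\quad(1\le j\le m),\qquad 2\lambda\sum_{j=2}^m w_j\le\sum_{k\ge2}a_k .$$

**Lemma 3.** For any $0\le r_1<\dots<r_m<1$ there is a series $A$ with all $a_k>0$ and
$$\sum_{k\ge2}a_k\le1620\,\frac{m^3w_m}{w_1^2}\,a_1,$$
which has a gap function $g$ whose zeros are exactly $r_1,\dots,r_m$, with $g''(r_j)>0$.

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Section IV. Parts 2 and 3 of Theorem 3 are proved in Appendix B, and Theorem 4 in Appendix C.

### A. Converse

Take the gap function of Lemma 1, with positive zeros $r_1<r_2<\cdots$. By (1) and Lemmas 1 and 2, with $a=a_1$,
$$\lambda\ge\frac a6\min\Big\{1,\frac j{w_j}\Big\}^2,\qquad 2\lambda\sum_{j\ge2}w_j\le\kappa a,\qquad \lambda\alpha^2P\le(1+\kappa)a. \tag{2}$$
The arguments below use the sensing state only through (2).

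*1) Entropy bound.* For an index $i\ge2$ let $j=\lfloor i/2\rfloor$. Keeping the terms $j+1,\dots,2j$ of the sum in (2) gives
$$\kappa a\ge2\lambda jw_j\ge\frac a3\min\{jw_j,\ j^3/w_j\}.$$
Since $1\le w_j\le w_i$, it follows that
$$i\le1+6\kappa+2(3\kappa w_i)^{1/3}.$$
Let $J$ be the index of the level of a sensing-optimal $X$, with $J=0$ when $X=0$. A nonnegative integer variable satisfies $H(J)\le1+\log(1+\mathbb EJ)$. Accounting for the sign and using Jensen's inequality, we obtain for any CSIR
$$C(D_{\min})\le\log(2e)+\log\Big(2+6\kappa+2\big(3\kappa(1+\alpha^2P)\big)^{1/3}\Big). \tag{3}$$

Let $P\ge1$. If $\kappa\le\sqrt P$, then $\kappa\le(\kappa P)^{1/3}$, and (3) is at most $\frac13\log(1+\kappa P)+O(1)$. In all cases $C(D_{\min})\le\frac12\log(1+2P)$, which suffices when $\kappa>\sqrt P$. This proves the upper bound in Theorem 1, and the one for $\beta\ge2/3$ in Theorem 2.

*2) Imperfect CSIR.* Let $\beta<2/3$, and put
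$$M=\epsilon^{-1/2},\qquad \ell=\log P,\qquad \theta_0=\tfrac12-\tfrac{3\beta}4,$$
$$\chi=\mathbb E\log|S|-\tfrac12\log(2\pi e),\qquad R(\theta)=\log(\theta M\ell)+\chi .$$
Since $R(1-\beta)-R(\theta_0)=\Delta_\beta$, it suffices for Theorem 2 to show that
$$C_{\max}=R(1-\beta)+o(1),\qquad C^\star=R(\theta_0)+o(1). \tag{4}$$

We prove the upper bounds by the duality method of [10]. For any conditional density $q(y|s_R)$ we have $I(X;Y|S_R)\le\mathbb E\,d_q(X)$, where
$$d_q(x)=-\tfrac12\log\big(2\pi e(1+\epsilon x^2)\big)-\mathbb E\log q(Sx+N|S_R).$$
For $u\ge1/2$ and $U>0$, consider the density
$$q_1(y)=\frac{e^{-y^2/U^2}}{\Omega\,(u+|y|)},$$
whose normalizing constant satisfies $\Omega\le2\log(1+U/u)+1$. If $|x|\ge u\sqrt\ell$, then
$$u+|Sx+N|\le|x|\big(|S|+(1+2|N|)/\sqrt\ell\big).$$
Hence, uniformly over such $x$,
$$d_{q_1}(x)\le\log(M\Omega)+\chi+3x^2/U^2+o(1). \tag{5}$$

In each application we exempt a set of *exceptional* inputs from (5) and find $q_0$ with $d_{q_0}\le\log(M\sqrt\ell)+O(1)$ on that set. We then take $q=(1-\ell^{-1/4})q_1+\ell^{-1/4}q_0$. This gives $d_q\le d_{q_1}+o(1)$ everywhere. On the exceptional set it gives $d_q\le\log(M\ell^{3/4})+O(1)$, which is eventually below $R(\theta)$ for any fixed $\theta>0$.

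For $C_{\max}$, take $u=M$ and $U^2=P\ell$. The exceptional inputs are those with $|x|<M\sqrt\ell$, and $q_0$ is the $\mathcal N(0,1+2M^2\ell)$ density. Since $\Omega\le(1-\beta+o(1))\ell$, we get $C_{\max}\le R(1-\beta)+o(1)$.

For $C(D_{\min})$, put $\Lambda=a/\lambda\ge\alpha^2P/(1+\kappa)$. Call a zero of $g$ exceptional if $w<M\sqrt\Lambda$ or $w>\Lambda/M$. Once $\Lambda>6$, (2) allows at most $\sqrt6M$ positive zeros of the first kind and $1+\kappa M/2$ of the second. There are therefore $O(M)$ exceptional inputs. The uniform mixture $q_0$ of their conditional output densities has $d_{q_0}\le\log M+O(1)$ on them.

Now choose
$$u^2=\frac{M\sqrt\Lambda}{2\alpha^2\ell},\qquad U^2=\ell\sqrt{P\Lambda/M}.$$
For large $P$ we have $u\ge1/2$, and the remaining inputs satisfy $|x|\ge u\sqrt\ell$. Their contribution to $\mathbb EX^2$ is at most
$$\min\{P,\Lambda/(\alpha^2M)\}\le U^2/(\alpha\ell).$$
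Moreover, $U^2/u^2=2\alpha^2\ell^2P^{1/2}M^{-3/2}=P^{\theta_0+o(1)}$. Thus $C(D_{\min})\le R(\theta_0)+o(1)$, uniformly over the states with the given $\kappa$.

*3) A fixed sensing state.* By Lemma 1, $\lambda\to0$ as $P\to\infty$. A zero $r_0\le1/2$ would give
$$0\le g(3/4)-g(r_0)\le3\lambda-A(3/4)+A(1/2),$$
so there is none for large $P$.

The function $g((1+r)/2)$ is a gap function, with parameter $2\lambda$, of the series $A((1+r)/2)-A(1/2)$. This series has nonnegative coefficients, the first being $A'(1/2)/2>0$, and the substitution halves each $w_j$. Lemma 2 therefore yields (2) with $a=A'(1/2)/4$ and with $\kappa$ replaced by $A(1)/a$. Neither constant depends on $P$. Together with the lower bound on $C_{\max}$ below, this proves part 1 of Theorem 3.

### B. Achievability

By Lemmas 1 and 3, an input with $m$ levels and power exactly $P$ is sensing-optimal for some state with coefficient $\varrho$ whenever
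$$1620\,m^3w_m/w_1^2\le\kappa. \tag{6}$$

*1) Perfect CSIR.* Let $X$ be uniform on $\{\pm\delta(m+j):1\le j\le m\}$, with $\delta$ chosen so that the power is $P$. Then
$$\delta\ge\frac{\sqrt P}{2m},\qquad w_1\ge\frac{\alpha^2P}{4},\qquad w_m\le4w_1 .$$
So (6) holds and $\delta\ge1/2$ if
$$m=\Big\lfloor\min\big\{\sqrt P,\ (\alpha^2\kappa P/25920)^{1/3}\big\}\Big\rfloor .$$
If this number is zero, the lower bound in Theorem 1 is trivial. Otherwise we use the dithering argument of [11]. With $W$ independent and uniform on $(-\delta/2,\delta/2)$,
$$H(X|Y,S)+\log\delta=h(X+W|Y,S)\le h(W-N/S\,|\,S).$$
Hence
$$I(X;Y|S)\ge\log(2m)-\tfrac12\mathbb E\log\Big(2\pi e\big(\tfrac1{12}+\tfrac4{S^2}\big)\Big).$$
The expectation is finite, which completes the proof of Theorem 1.

*2) Imperfect CSIR.* Let $\beta<2/3$ and $0<\theta<1-\beta$. Put $\gamma=1/(M\ell)$ and $m=\lfloor\theta M\ell^2/2\rfloor$. Let $X$ be uniform on the points $\pm x_j$, where $x_j=x_1e^{\gamma(j-1)}$ for $1\le j\le m$, scaled to have power $P$. Since $2\gamma m\le\theta\ell$ and
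$$x_m^2\ge P\ge x_m^2\,\frac{1-e^{-2\gamma m}}{2\gamma m}\ge\frac{x_m^2}{1+2\gamma m},$$
we have $x_1^2\ge P^{1-\theta}$ and $x_m^2\le(1+\ell)P$.

Let $f$ be the conditional density of $\log|S|$ given $S_R$. Differentiating the Gaussian density gives
$$\mathbb E\int|f'|\le1+\mathbb E|S\tilde S|/\epsilon\le1+\sqrt2M .$$
Comparing a Riemann sum with its integral shows that the conditional density of $\log|SX|$ is at most $(1+\gamma\int|f'|)/(m\gamma)$. Since $X$ has an independent uniform sign,
$$\begin{aligned}
h(Y|S_R)\ge h(SX|S_R)&=\log2+\mathbb E\log|SX|+h\big(\log|SX|\,\big|\,S_R\big)\\
&\ge\log(2m\gamma)+\mathbb E\log|SX|-\gamma(1+\sqrt2M).
\end{aligned}$$
Subtracting $h(Y|X,S_R)=\frac12\mathbb E\log(2\pi e(1+\epsilon X^2))$ gives
$$I(X;Y|S_R)\ge\log(2m\gamma M)+\chi-\gamma(1+\sqrt2M)-\frac{M^2}{2x_1^2}=R(\theta)-o(1).$$

Letting $\theta\uparrow1-\beta$ proves the first half of (4). For $\theta<\theta_0$ we also have
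$$m^3w_m/w_1^2\le P^{3\beta/2-1+2\theta+o(1)}\to0,$$
so (6) eventually holds. Letting $\theta\uparrow\theta_0$ proves the second half.

Finally, $I(X;Y|S_R)$ is nonincreasing in $\epsilon$, since noisier Gaussian CSIR is a degraded version of better CSIR. The lower bound for $\beta\ge2/3$ follows by comparison with exponents $\beta'\uparrow2/3$. This completes the proof of Theorem 2. ∎

## IV. Constructing a Sensing State for a Given Constellation

We prove Lemma 3 by writing the gap function as $g_1+g_2$, where both terms are nonnegative and vanish at the prescribed levels. The first supplies a large linear coefficient $a_1$. The second makes all the coefficients positive and summable. Put
$$v_j=1-r_j,\qquad\sigma=2\sum_jv_j\le\frac{2m}{w_1},\qquad L=\lceil2w_m\rceil,$$
$$\tau_k=\min\{1,\ 2^{8m-1-\lfloor k/L\rfloor}\}.$$
Then $r_j^L<1/4$, $(1+v_m/2)^L\ge2$, and $\sum_{k\ge0}\tau_k=(8m+1)L\le27mw_m$.

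### A. The Linear Coefficient

Let
$$B(r)=\prod_{j=1}^m\frac{r-r_j}{r-2+r_j},\qquad g_1(r)=(1-r)B(r)^2 .$$
The polynomial part of the rational function $g_1$ is $-r$ plus a constant. The remaining part is $\sum_{k\ge0}\xi_kr^k$, where
$$\xi_k=-\frac1{2\pi i}\oint g_1(\zeta)\zeta^{-k-1}d\zeta$$
over any circle that encloses the poles $1+v_j$ but not the origin. With $\zeta=1+v$ we have $B=\prod_j\frac{v+v_j}{v-v_j}$. We use two circles.

The first is $|v-\sigma|=\sigma$, a device from Newman's work on Müntz polynomials [12]. On it $|v|^2=2\sigma\operatorname{Re}v$, so
$$\Big|\frac{v+v_j}{v-v_j}\Big|^2=\frac{2(\sigma+v_j)\operatorname{Re}v+v_j^2}{2(\sigma-v_j)\operatorname{Re}v+v_j^2}\le\frac{\sigma+v_j}{\sigma-v_j}.$$
The function $\log\frac{1+t}{1-t}$ is superadditive on $[0,1)$ and $\sum_jv_j/\sigma=1/2$. Hence $|B|^2\le3$, and $|\xi_k|\le6\sigma^2$.

The second is the circle in the $v$-plane with diameter $[v_m/2,\,2v_1]$. The $j$th factor of $B$ exceeds $3$ in modulus only inside the circle with diameter $[v_j/2,\,2v_j]$. Hence $|B|^2\le9^m$ on our circle, and $|\xi_k|\le\sigma^2\,9^m\,2^{-k/L}$. Together the two bounds give
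$$|\xi_k|\le6\sigma^2\tau_k. \tag{7}$$

### B. Positivity and Summability

Let $\eta(z)$ be $z^{4m}$ minus its interpolating polynomial of degree less than $m$ at the points $r_j^L\in[0,1/4]$. By Newton's interpolation formula, the absolute values of the interpolant's coefficients sum to at most
$$\sum_{i<m}\binom{4m}{i}4^{i-4m}\Big(\frac54\Big)^i\le\frac{5^{m-1}2^{4m-1}}{4^{4m}}\le\frac1{32}.$$
Therefore $\eta(z)^2/\eta(1)^2=\sum_{i=0}^{8m}e_iz^i$, with $\sum_ie_i=1$ and $\sum_{i<8m}|e_i|\le65/961<1/8$.

Set $\lambda=8\sigma^2$ and
$$g_2(r)=\frac{\lambda\,\eta(r^L)^2}{\eta(1)^2\,(2-r^L)(1-r)}.$$
The coefficient of $r^k$ in $g_2$ is $\lambda s_n$, where $n=\lfloor k/L\rfloor$ and
$$s_n=\sum_{i\le\min\{n,8m\}}e_i(1-2^{i-n-1}).$$
For $n<8m$ we have $|s_n|\le1/8$. For $n\ge8m$,
$$1-s_n=2^{8m-1-n}\Big(1-\sum_{i<8m}e_i(1-2^{i-8m})\Big).$$
In both cases $\frac78\tau_k\le1-s_n\le\frac98\tau_k$.

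For $k\ge1$, define $a_k$ as $\lambda$ minus the coefficient of $r^k$ in $g=g_1+g_2$:
$$a_k=\mathbf 1\{k=1\}+\lambda(1-s_n)-\xi_k .$$
By (7), $a_k-\mathbf 1\{k=1\}$ lies in $[\sigma^2\tau_k,\,15\sigma^2\tau_k]$. So all $a_k$ are positive, $a_1\ge1$, and
$$\sum_{k\ge2}a_k\le405\,\sigma^2mw_m\le1620\,m^3w_m/w_1^2 .$$
On $[0,1)$, the function $g_1$ vanishes exactly at the $r_j$, to second order, and $g_2\ge0$ vanishes there too. This proves Lemma 3. ∎

## V. Examples

The extremal states above are built for the purpose, and we do not claim that they describe physical targets. Two simple states show that nonlinear dependence matters at moderate power as well.

### A. Sensing the Path Power

For $S_T=S_1^2$ we have $A(r)=2r^2$, and
$$\frac{r}{2(1-r)}-2r^2=\frac{r(1-2r)^2}{2(1-r)}$$
is a gap function. When $\alpha^2P<1$, the sensing-optimal inputs are therefore the on-off signals of power $P$ on $\{0,\pm1/\alpha\}$. They carry a positive rate even without CSIR.

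### B. Changing the Dependence at Fixed Correlation

Take $\alpha=0.5$ and $P=10$, as in [1], where $S_T=\alpha S_1+V$ gives $C(D_{\min})=0$ without CSIR. Replacing $V$ by $\varphi_{10}(S_1)$ preserves the variance and the correlation coefficient, and gives $A(r)=r/4+r^{10}$. The second derivative of this function with respect to $t=\alpha^2x^2$ is
$$(1-r)^3\big[10r^8(9-11r)-\tfrac12\big].$$
It is positive at $t=\alpha^2P$, where $r=5/7$. Constant amplitude is thus no longer sensing-optimal. By Lemma 1 every optimal input has at least two amplitudes, so $C(D_{\min})>0$ without CSIR.

## VI. Conclusion

For the real two-path Gaussian channel with quadratic distortion, the one-bit limit at minimum distortion comes from linear dependence between the states. At any fixed correlation coefficient in $(0,1)$, the most favorable sensing states retain two thirds of the degrees of freedom under perfect CSIR. Under a fixed Gaussian CSIR error they lose exactly one bit asymptotically. Our results concern the endpoint $D=D_{\min}$. The corresponding extremal problem for $D>D_{\min}$, and for multiple antennas, remains open.

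## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Given $X=x$, the pair $(S_1,Z)$ is Gaussian with squared correlation $r$, and $S_T-S_1-Z$ is a Markov chain. By Mehler's formula the variables $\mathbb E[\varphi_k(S_1)|Z]$, $k\ge1$, are orthogonal with variances $r^k$. This gives the formula for $c(x)$.

Put $T=\alpha^2X^2$ and $\psi(t)=A(t/(1+t))$. The function $\psi$ is bounded, continuous and strictly increasing. For any gap function and any admissible input,
$$\mathbb E\psi(T)\le b+\lambda\alpha^2P,$$
with equality exactly when the power is $P$ and the levels are zeros of $g$. This proves sufficiency.

For the converse, let $\Psi(t)=\max\{\mathbb E\psi(T):\mathbb ET\le t\}$. The maximum exists by weak compactness, and $\Psi$ is concave and nondecreasing. Let $b+\lambda t$ be a supporting line at $\alpha^2P$. Then $b\ge\Psi(0)=0$, so $\lambda\alpha^2P\le A(1)$. Also $\lambda>0$, because $\Psi(\alpha^2P)<\sup\psi$.

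As $\psi\le\Psi$, this line defines a gap function for which equality is attained above. Its zeros are finite in number, since $g$ is analytic in the unit disc and $g(r)\to\infty$ as $r\uparrow1$. ∎

*Proof of the second inequality in Lemma 2.* Since $g\ge0$, we have $g(r_j)=g'(r_j)=0$. Let $G$ be a sum of $2m$ independent geometric variables on $\{1,2,\dots\}$, two with each mean $w_j$, and put $p(k)=\Pr(G>k)$. Then
$$\sum_{k\ge0}p(k)z^k=\frac1{1-z}\Big[1-\prod_j\Big(\frac{(1-r_j)z}{1-r_jz}\Big)^2\Big].$$
This rational function vanishes at infinity, and its only poles are double poles at the points $1/r_j$. So $p(k)$ is a linear combination of the sequences $r_j^k$ and $kr_j^k$, and it is orthogonal to the coefficient sequence of $g$.

Using $p(0)=1$, $p\le1$ and $\sum_kp(k)=2\sum_jw_j$, we obtain
$$b+\lambda\Big(2\sum_jw_j-1\Big)=\sum_{k\ge1}a_kp(k)\le a_1+\sum_{k\ge2}a_k .$$
On the other hand $a_1\le A'(r_1)=\lambda w_1^2$, and so
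$$b=A(r_1)-\lambda(w_1-1)\ge a_1-\frac{a_1}{w_1}-\lambda(w_1-1)\ge a_1-\lambda(2w_1-1).$$
Combining the two displays proves the inequality.

*Proof of the first inequality.* We adapt the Chebyshev–Markov method of bounding a point mass by a nonnegative test function. Fix $j$, and write $r=r_j$ and $n=2j-1$. By Rolle's theorem, $g'$ has $n$ distinct zeros $z_1,\dots,z_n$ in $(0,r]$. Hence every $p$ in the span of the functions $u\mapsto z_i^u$ satisfies
$$\sum_{k\ge0}(k+1)a_{k+1}p(k)=\lambda\sum_{k\ge0}(k+1)p(k). \tag{8}$$

The Meixner polynomials $Q_i$ with parameters $(2,r)$ have degree $i$, satisfy $Q_i(0)=1$, and obey [13, Sec. 9.10]
$$\sum_{k\ge0}(k+1)r^kQ_i(k)Q_{i'}(k)=\frac{\mathbf 1\{i=i'\}}{(i+1)r^i(1-r)^2}.$$
Define
$$\Phi=(1-r)^2\sum_{i<j}(i+1)r^i,\qquad Q=\frac{(1-r)^2}{\Phi}\sum_{i<j}(i+1)r^iQ_i .$$
Then $Q(0)=1$ and $\sum_k(k+1)r^kQ(k)^2=1/\Phi$. As a multiple of the reproducing kernel at $0$, $Q$ is the orthogonal polynomial of degree $j-1$ for the weight $k(k+1)r^k$. Its zeros are therefore real. List the zeros of $Q^2$ as $u_2,\dots,u_n$.

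To pass from polynomials to exponentials we use the Harish-Chandra–Itzykson–Zuber formula [14]. For real $y_i,u_l$ and a Haar-distributed $n\times n$ unitary matrix $\mathbf U$, it states that
$$\det[e^{y_iu_l}]=c_n\prod_{i<i'}(y_{i'}-y_i)\prod_{l<l'}(u_{l'}-u_l)\ \mathbb E\exp\Big(\sum_{i,l}y_iu_l|\mathbf U_{il}|^2\Big),$$
with $c_n>0$. Take $y_i=\log z_i$, and denote the expectation by $\Theta(u_1)$.

If $u_2,\dots,u_n$ were distinct, expansion along the first column would show that $\Theta(u)\prod_{l\ge2}(u-u_l)$ lies in the span of the $z_i^u$. The span is finite-dimensional, hence closed, so this also holds for repeated $u_l$. Thus $p(u)=Q(u)^2\Theta(u)/\Theta(0)$ is admissible in (8).

Since $\sum_iy_i|\mathbf U_{i1}|^2\le\log r$, we have $0\le p(k)\le r^kQ(k)^2$ for $k\ge0$, and $p(0)=1$. Now (8) gives $a_1\le\lambda/\Phi$.

If $1-r\le1/j$, then $r^i\ge1/e$ for $i<j$, so $\Phi\ge j^2(1-r)^2/(2e)$. Also $\Phi=1-r^j(1+j(1-r))$ decreases in $r$, so $\Phi\ge1/(2e)$ when $1-r>1/j$. As $2e<6$, the lemma follows. ∎

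## Appendix B: Proof of Parts 2 and 3 of Theorem 3

*Part 2.* Section III-B supplies powers $P_n\to\infty$ and inputs with the required asymptotic rates whose level sets $\mathcal R_n\subset(0,1)$ satisfy $m^3w_m/w_1^2\to0$. For perfect CSIR take $m=\lfloor P^{1/3}/\log P\rfloor$. For imperfect CSIR let $\theta\uparrow\theta_0$ sufficiently slowly. It suffices to find one series $A$ with $a_1>0$ that satisfies (1) and has, for infinitely many $n$, a gap function vanishing on $\mathcal R_n$.

Say that $A$ *fits* a set if it has a gap function with exactly those zeros and with $g''>0$ at each. By Lemma 3, some $A$ with positive coefficients fits one of the sets and satisfies (1) strictly. We show that a series with positive coefficients that fits finitely many of the sets can be made to fit one more, by an arbitrarily small $\ell^1$ change that keeps its coefficients positive.

Let $\mathcal R$ be the union of the sets already fitted, and let $\mathcal E(F)=(F(r),F'(r))_{r\in\mathcal R}$. A perturbation that is small in $\ell^1$ is uniformly small on $[0,1)$, and is small in $C^2$ on compact subsets. Hence a sufficiently small perturbation that leaves $\mathcal E$ unchanged preserves the earlier fits, with the same $b$ and $\lambda$.

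By Hermite interpolation, $\mathcal E$ is bijective on the span of $r,\dots,r^{2|\mathcal R|}$. Truncating $A$ and correcting these coefficients gives a polynomial $A_0$, arbitrarily close to $A$, with $\mathcal E(A_0)=\mathcal E(A)$. Its coefficients of $r,\dots,r^d$ are positive, where $d\ge2|\mathcal R|$ is its degree.

Let $F$ range over a small ball around $A_0$ in the span of $r,\dots,r^d$. Choose $K$ with $|F(1)-F(\zeta)|\le K|1-\zeta|$ for all such $F$ and all $|\zeta|\le2$. Repeat Section IV for $\mathcal R_n$ with
$$g_1=(F(1)-F(r))B(r)^2,\qquad\lambda=8K\sigma^2 .$$
As $n\to\infty$ we have $\sigma\to0$. Both contours then lie in $|\zeta|\le2$, so (7) holds with an extra factor $K$. Also $B^2\to1$ uniformly on $|\zeta|=2$, so the polynomial part of $g_1$ tends to $F(1)-F$.

The resulting series $A_n[F]$ is affine in $F$, and for large $n$ it has positive coefficients and fits $\mathcal R_n$. Since $\sigma^2mw_m\to0$, it tends to $F$ in $\ell^1$, uniformly on the ball. The affine maps $F\mapsto\mathcal E(A_n[F])$ therefore converge to the surjective map $\mathcal E$. So there are $F_n\to A_0$ with $\mathcal E(A_n[F_n])=\mathcal E(A)$, which completes the step.

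Iterate with changes whose total size is small enough to preserve (1) and $a_1>0$. In the limit, every gap function remains nonnegative and keeps its zeros.

*Part 3.* With $\psi$ as in Appendix A, the function $\lambda\mapsto\max_{t\ge0}[\psi(t)-\lambda t]$ is convex on $(0,\infty)$. It is differentiable outside a countable set, and wherever it is differentiable the maximizer $t_\lambda$ is unique. Since $\psi$ is strictly increasing, $t_\lambda\to\infty$ as $\lambda\to0$. At $P=t_\lambda/\alpha^2$, every sensing-optimal input has $\alpha^2X^2=t_\lambda$. ∎

## Appendix C: Proof of Theorem 4

With perfect CSIR, Lemma 1 shows that $C(D_{\min})$ is attained by a finitely supported input. Only the Gaussian input attains $C_{\max}$, so the inequality is strict.

Without CSIR, by (6) it suffices to find a finitely supported capacity-achieving input of power exactly $P$. This is the real analogue of the theorem of Abou-Faycal, Trott and Shamai [15], and we follow their argument.

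Given $X=x$, the output is $\mathcal N(0,v)$ with $v=1+2x^2$. With $\mu$ the standard Cauchy law,
$$I(X;Y)=\mathbb E\log\big(\pi(1+Y^2)\big)-D(P_Y\|\mu)-\tfrac12\mathbb E\log\big(2\pi e(1+2X^2)\big).$$
On the weakly compact set $\{\mathbb EX^2\le P\}$, the two expectations are continuous by uniform integrability, and the divergence is lower semicontinuous. A maximizer therefore exists.

The capacity is concave in $P$, and unbounded by (4). Hence the Lagrange multiplier $\nu$ of the power constraint is positive, and the maximizer has power exactly $P$. Let $q$ be its output density. The Kuhn–Tucker condition reads
$$F(v):=-\mathbb E\log q(\sqrt vN)-\tfrac12\log v\le\nu v+c_0\qquad(v\ge1),$$
with equality on the support. Since $0\le-\log q(y)\le y^2/2+O(1)$, the function $F$ is analytic on $(0,\infty)$.

If the support were unbounded, then $-\log q(y)=o(y^2)$ and $F(v)=o(v)$, contradicting $\nu>0$. If it were bounded and infinite, then $F(v)=\nu v+c_0$ for all $v>0$. As $q$ is even, uniqueness of Laplace transforms would give
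$$-\log q(y)=\nu y^2+\log|y|+\text{const},$$
contradicting the boundedness of $q$. The support is therefore finite. ∎
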